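# Optimal design of thin elastic plates: an elementary approach to the limit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouchitté, Fragalà and Seppecher proved that the minimal compliance problem in a three-dimensional layer of vanishing thickness converges to a convex problem for a material density. We give a short proof of their theorem which does not use homogenization theory. Nearly optimal designs are obtained by concentrating a stress field on three families of parallel layers: an integration by parts shows that equilibrium is almost preserved, and a geometric series restores it. The argument covers Lipschitz cross sections, all convex, 2-homogeneous, coercive strain potentials, and all balanced loads in $H^{-1}$. As in the original statement, designs are arbitrary measurable sets. The original assumption that the load has a negligible support is not needed. When it holds, we also show that plates with finitely many holes give the same Γ-limit.

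## 1 Introduction

A limited amount of elastic material has to be placed in a given region, so as to resist a given load as well as possible. In general this problem has no solution, and the description of its minimizing sequences belongs to the theory of composites. Bouchitté, Fragalà and Seppecher [7] discovered that, when the region is a layer whose thickness tends to zero, only the local density of the material matters in the limit. Their statement involves no composite, but their proof does. The purpose of this paper is to give a direct proof.

**Setting of the problem.** Let $D\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary, and let $Q:=\overline D\times[-1/2,1/2]$, normalized by $|Q|=1$. The strain potential $j:\mathbb R^{3\times3}_{\rm sym}\to\mathbb R$ is convex, positively 2-homogeneous and coercive. The load $F$ belongs to $H^{-1}(Q;\mathbb R^3)$, understood as the dual of $H^1(Q;\mathbb R^3)$. It is *balanced*: $\langle F,u\rangle=0$ whenever the symmetric gradient $e(u)$ vanishes.

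After the usual rescaling from thickness $\delta$ to thickness one, the compliance of a measurable set $\omega\subseteq Q$ is

$$\mathcal C^\delta(\omega):=\sup\Big\{\langle F,u\rangle-\int_\omega j(e^\delta(u))\,dx\ :\ u\in C^\infty(Q;\mathbb R^3)\Big\},\tag{1.1}$$

where, with Greek indices in $\{1,2\}$,

$$e^\delta(u):=\begin{bmatrix}e_{\alpha\beta}(u)&\delta^{-1}e_{\alpha3}(u)\\ \delta^{-1}e_{3\beta}(u)&\delta^{-2}e_{33}(u)\end{bmatrix}.$$

The volume of the design may be penalized or prescribed, which leads to

$$\phi^\delta(k):=\inf_{\omega\subseteq Q}\big\{\mathcal C^\delta(\omega)+k|\omega|\big\},\qquad \mathcal I^\delta(\tau):=\inf_{\omega\subseteq Q,\ |\omega|=\tau}\mathcal C^\delta(\omega).\tag{1.2}$$

The regularity of $D$ ensures Korn's inequality on $Q$ and the density of smooth fields in $H^1$. Both are used in [7], where this regularity is left implicit. Example 3.2 shows that some such assumption is necessary.

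**Background on the limit model.** For $z\in\mathbb R^{3\times3}_{\rm sym}$, let $z'$ be the matrix obtained by setting to zero the third row and column of $z$. We call $z$ *planar* if $z=z'$. Classical plate theory [8] involves the Kirchhoff–Love displacements and the plane stress potential:

$$H^1_{KL}:=\{u\in H^1(Q;\mathbb R^3):e(u)\text{ is planar a.e.}\},\qquad \overline j(z):=\min_{b\in\mathbb R^3}j(z+b\odot\mathbf e_3)\quad(z\text{ planar}).$$

Here $(\mathbf e_l)$ is the canonical basis and $a\odot b:=\frac12(a\otimes b+b\otimes a)$. For a density $\theta$ in $X:=L^\infty(Q;[0,1])$, the limit compliance is

$$\mathcal C^{lim}(\theta):=\sup\Big\{\langle F,u\rangle-\int_Q\overline j(e(u))\,\theta\,dx\ :\ u\in H^1_{KL}\Big\},\tag{1.3}$$

and the limit problems are

$$\phi(k):=\inf_{\theta\in X}\Big\{\mathcal C^{lim}(\theta)+k\int_Q\theta\,dx\Big\},\qquad \mathcal I(\tau):=\sup_{k\in\mathbb R}\{\phi(k)-k\tau\}.\tag{1.4}$$

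**Previous contributions.** The main result of [7] is its Theorem 2.9, announced in [6]. It assumes that the support of $F$ is Lebesgue negligible. It states that $\phi^\delta(k)\to\phi(k)$, and that nearly optimal designs accumulate only at solutions of the limit problem.

The proof in [7], the only one known to us, encloses $\phi^\delta(k)$ between two problems for fictitious materials, one of which has a modified potential $j_0$. The hard part is the upper estimate [7, Proposition 2.8]. It relies on periodic homogenization in perforated domains, under a uniform Korn-type condition. It also requires an optimization over microstructures, and a convexity theorem for the energy of optimal composites taken from [2].

Recent progress concerns a different limit, in which the design region is fixed and the volume tends to zero [3, 4, 5]. The work closest to ours in method is that of Arroyo-Rabasa [4]. He superposes laminates of singular stresses, and corrects the residual load by a stress carried by a set of small volume, thus avoiding Korn's inequality on the design. Our upper bound has the same pattern, and Lemma 2.3 below is a crude form of his filling estimate [4, Corollary 2.3]. We prove that lemma in a few lines, by the kind of iteration used in Alberti's Lusin-type theorem [1] (see also [10]).

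**Synopsis of the results and of the method.** We prove that $\mathcal C^\delta$, as a functional of characteristic functions, Γ-converges to $\mathcal C^{lim}$. The theorem of [7] follows at once, with no condition on the support of $F$.

The simplification comes from the following remark. If a *fixed* stress field equilibrates $F$, its energy as $\delta\to0$ depends only on its planar part. We therefore put the planar part on horizontal layers of volume fraction $\theta$, and the other entries on two families of vertical walls of small volume fraction. The stresses added on the walls are large, but they cost nothing in the limit, even where walls and layers cross. Hence no microstructure has to be optimized and no effective energy has to be identified. Neither $j_0$ nor the fictitious problems at positive thickness appear.

From [7] we keep the classical argument for the lower bound, the rescaling of stresses, and the use of layers to carry degenerate stresses. No result of [4] or [7] is assumed. The tools are Korn's inequality on $Q$ and basic convex duality.

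**Outline of the paper.** Section 2 contains the complete proof. Section 3, which is not needed for it, discusses the regularity of the designs and of the cross section.

## 2 Convergence of the compliance problems

Throughout, $\delta$ runs along an arbitrary positive sequence tending to zero. The set $X$ carries the weak star topology, for which it is compact and metrizable. A density is called *simple* if it takes finitely many values, all in $(0,1]$. We write $H^1:=H^1(Q;\mathbb R^3)$, and we denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the scalar product and the norm of $\mathcal H:=L^2(Q;\mathbb R^{3\times3}_{\rm sym})$.

By convexity, homogeneity and coercivity, both $f=j$ and its Fenchel conjugate $f=j^*$ satisfy

$$c|z|^2\le f(z)\le C|z|^2,\qquad |f(z)-f(w)|\le C(|z|+|w|)\,|z-w|,\tag{2.1}$$

with $c>0$. In particular the supremum in (1.1) may be taken over $H^1$. Note also that $j^*$ is positively 2-homogeneous, and that $\mathcal C^\delta$ and $\mathcal C^{lim}$ do not increase when material is added.

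Korn's inequality [12, Chapter I] provides a constant $K$ such that every $u\in H^1$ satisfies

$$\|u-r\|_{H^1}\le K\|e(u)\|\quad\text{for some rigid displacement } r.\tag{2.2}$$

Hence $E:=\{e(u):u\in H^1\}$ is a closed subspace of $\mathcal H$. Let $P$ be the orthogonal projection onto $E$. Since $F$ is balanced, (2.2) and the Riesz theorem give $\sigma_F\in E$ with $\langle F,u\rangle=(\sigma_F,e(u))$ for all $u\in H^1$. Thus, for $\sigma\in\mathcal H$,

$$P\sigma=\sigma_F\iff(\sigma,e(u))=\langle F,u\rangle\quad\forall u\in H^1.$$

In this case we say that $\sigma$ is *equilibrated*.

### 2.1 Bounding the compliance from below

**Proposition 2.1** *If $1_{\omega^\delta}\overset{*}{\rightharpoonup}\theta$, then $\liminf_\delta\mathcal C^\delta(\omega^\delta)\ge\mathcal C^{lim}(\theta)$.*

PROOF. Let $u\in H^1_{KL}$ and $b\in C^\infty(\mathbb R^3;\mathbb R^3)$. Set

$$w(x):=\int_0^{x_3}b(x_1,x_2,s)\,ds,\qquad u^\delta:=u+(\delta w_1,\delta w_2,\delta^2w_3).$$

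Then $u^\delta\to u$ in $H^1$ and $e^\delta(u^\delta)\to e(u)+b\odot\mathbf e_3$ in $\mathcal H$. By (2.1), $j(e^\delta(u^\delta))$ converges strongly in $L^1(Q)$. Testing (1.1) with $u^\delta$ gives

$$\liminf_\delta\mathcal C^\delta(\omega^\delta)\ge\langle F,u\rangle-\int_Qj(e(u)+b\odot\mathbf e_3)\,\theta\,dx.$$

By density, this inequality holds for every $b\in L^2(Q;\mathbb R^3)$.

Choose for $b(x)$ the minimizer of least norm in the definition of $\overline j(e(u)(x))$. It is measurable, being the limit as $s\downarrow0$ of the unique minimizers obtained by adding $s|b|^2$ to the cost. Moreover $|b|\le C|e(u)|$ by (2.1). It remains to take the supremum over $u$. □

### 2.2 Concentrating stresses on layers

For $l\in\{1,2,3\}$, a simple density $t$ and an integer $n\ge1$, let $\chi_n^{l,t}$ be the characteristic function of

$$\{x\in Q\ :\ nx_l-\lfloor nx_l\rfloor<t(x)\}.$$

This set is made of layers orthogonal to $\mathbf e_l$, with local volume fraction $t$. The first lemma says that a stress which exerts no traction across these layers can be concentrated on them, with a small effect on equilibrium.

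**Lemma 2.2** *As $n\to\infty$, we have $\chi_n^{l,t}\overset{*}{\rightharpoonup}t$. Moreover, for every $\sigma\in\mathcal H$ with $\sigma\mathbf e_l=0$ a.e.,*

$$P\big(t^{-1}\chi_n^{l,t}\,\sigma\big)\to P\sigma\quad\text{strongly in }\mathcal H.$$

PROOF. The condition $\sigma\mathbf e_l=0$ is preserved under multiplication by a characteristic function. Splitting $\sigma$, and the $L^1$ test functions, along the level sets of $t$, we may thus assume that $t$ is constant. Then

$$t^{-1}\chi_n^{l,t}-1=\partial_lp_n,$$

where $p_n$ is a periodic Lipschitz function of $x_l$ alone, with $|p_n|\le1/n$ and $|\partial_lp_n|\le1/t$. This gives the first assertion.

For the second one, the bound on $\partial_lp_n$ allows us to assume, by density, that $\sigma$ is smooth and compactly supported in the interior of $Q$. Since $\sigma\mathbf e_l=0$, we have $\operatorname{div}(p_n\sigma)=p_n\operatorname{div}\sigma$. Therefore, for smooth $u$,

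$$\begin{aligned}\big((\partial_lp_n)\sigma,e(u)\big)&=-\int_Qp_n\,\big(\partial_l\sigma\cdot\nabla u+\sigma\cdot\nabla\partial_lu\big)\,dx\\&=\int_Qp_n\,\big(\operatorname{div}\sigma\cdot\partial_lu-\partial_l\sigma\cdot\nabla u\big)\,dx\ \le\ \frac{C_\sigma}{n}\,\|u\|_{H^1}.\end{aligned}$$

The left hand side is unchanged when a rigid displacement is subtracted from $u$. By (2.2) and the density of smooth fields, $\|P((\partial_lp_n)\sigma)\|\le KC_\sigma/n$. □

Every $\sigma\in\mathcal H$ is the sum of three fields with $\sigma^{(l)}\mathbf e_l=0$, namely

$$\sigma^{(1)}:=\begin{bmatrix}0&0&0\\0&0&\sigma_{23}\\0&\sigma_{23}&\sigma_{33}\end{bmatrix},\qquad\sigma^{(2)}:=\begin{bmatrix}0&0&\sigma_{13}\\0&0&0\\\sigma_{13}&0&0\end{bmatrix},\qquad\sigma^{(3)}:=\sigma'.$$

Given a constant $\eta\in(0,1)$ and a simple density $\theta$, we set

$$L_n^{\eta,\theta}\sigma:=\frac{\chi_n^{1,\eta}}{\eta}\,\sigma^{(1)}+\frac{\chi_n^{2,\eta}}{\eta}\,\sigma^{(2)}+\frac{\chi_n^{3,\theta}}{\theta}\,\sigma'.\tag{2.3}$$

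By Lemma 2.2,

$$\lim_{n\to\infty}\big\|P(\sigma-L_n^{\eta,\theta}\sigma)\big\|=0\qquad\forall\sigma\in\mathcal H.\tag{2.4}$$

By iterating this construction, the error can be removed entirely.

**Lemma 2.3** *For every $g\in\mathcal H$ and $\eta\in(0,1)$, there exists $\rho\in\mathcal H$ such that*

$$P\rho=Pg,\qquad|\{\rho\ne0\}|\le8\eta,\qquad\|\rho\|\le\frac2\eta\,\|g\|.$$

PROOF. We may assume $g\neq0$. Set $\eta_m:=2^{-m}\eta$ and $g_0:=g$. Given $g_m$, define

$$\rho_m:=L_n^{\eta_m,\eta_m}g_m,\qquad g_{m+1}:=P(g_m-\rho_m),$$

where $n=n(m)$ is so large that

$$\|g_{m+1}\|\le4^{-m-1}\|g\|,\qquad|\{\rho_m\ne0\}|\le4\eta_m.$$

This is possible by (2.4), and because the volume of each of the three families of layers tends to $\eta_m$.

Each entry of $\rho_m$ is the corresponding entry of $g_m$ multiplied by $0$ or $1/\eta_m$. Hence $\|\rho_m\|\le\|g_m\|/\eta_m\le2^{-m}\|g\|/\eta$. The series $\rho:=\sum_{m\ge0}\rho_m$ therefore converges in $\mathcal H$ and satisfies the two required bounds. Summing the identities $P\rho_m=Pg_m-Pg_{m+1}$ gives $P\rho=Pg$. □

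### 2.3 Bounding the compliance from above

**Proposition 2.4** *For every $\theta\in X$, there exist measurable sets $\omega^\delta\subseteq Q$ such that*

$$1_{\omega^\delta}\overset{*}{\rightharpoonup}\theta\qquad\text{and}\qquad\limsup_\delta\mathcal C^\delta(\omega^\delta)\le\mathcal C^{lim}(\theta).$$

Before the proof, we express the limit compliance through three-dimensional stresses. The formula is a variant of [7, (4.5)].

**Lemma 2.5** *Let $\theta$ be simple, and set $\Psi(\sigma):=\int_Q\theta^{-1}j^*(\sigma')\,dx$. Then*

$$\mathcal C^{lim}(\theta)=\inf\{\Psi(\sigma)\ :\ \sigma\in\mathcal H\text{ equilibrated}\}.$$

PROOF. The equilibrated stresses form the affine space $\sigma_F+E^\perp$. For any finite, convex and continuous functional on $\mathcal H$, such as $\Psi$, Fenchel's duality theorem [11, Chapter III] states that

$$\inf_{\sigma_F+E^\perp}\Psi=\sup_{z\in E}\{(\sigma_F,z)-\Psi^*(z)\}.\tag{2.5}$$

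Since $\Psi$ depends only on $\sigma'$, we have $\Psi^*(z)=+\infty$ unless $z$ is planar a.e.

For a planar matrix $\xi$ we have $j^*(\xi)=\sup_w\{\xi\cdot w'-j(w)\}=(\overline j)^*(\xi)$, the last conjugate being taken among planar matrices. The function $\overline j$ is finite and convex, so that $(\overline j)^{**}=\overline j$. Recall that the conjugate of an integral functional on $L^2$, with a nonnegative Carathéodory integrand of quadratic growth, is the integral of the pointwise conjugate [11, Chapter IX]. By 2-homogeneity we obtain $\Psi^*(z)=\int_Q\theta\,\overline j(z)\,dx$ for planar $z$. Thus the right hand side of (2.5) is (1.3). □

PROOF OF PROPOSITION 2.4. Consider the Γ-upper limit

$$G(\theta):=\inf\Big\{\limsup_\delta\mathcal C^\delta(\omega^\delta)\ :\ 1_{\omega^\delta}\overset{*}{\rightharpoonup}\theta\Big\}.$$

As $X$ is metrizable, the usual diagonal argument shows that this infimum is attained and that $G$ is lower semicontinuous [9, Chapters 6 and 8]. We have to prove that $G\le\mathcal C^{lim}$.

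*Step 1: a fixed design.* Let $\sigma$ be equilibrated and vanish outside $\omega$, and set

$$\Pi^\delta\sigma:=\begin{bmatrix}\sigma_{\alpha\beta}&\delta\sigma_{\alpha3}\\\delta\sigma_{3\beta}&\delta^2\sigma_{33}\end{bmatrix}.$$

We have $\langle F,u\rangle=\int_\omega\Pi^\delta\sigma\cdot e^\delta(u)\,dx$ for every $u$. Fenchel's inequality then gives $\mathcal C^\delta(\omega)\le\int_Qj^*(\Pi^\delta\sigma)\,dx$. Since $\Pi^\delta\sigma\to\sigma'$ in $\mathcal H$, the constant sequence $\omega^\delta=\omega$ yields

$$G(1_\omega)\le\int_Qj^*(\sigma')\,dx.\tag{2.6}$$

*Step 2: simple densities.* Fix a simple density $\theta$, an equilibrated stress $\sigma$, and $\eta\in(0,1)$. Let $\rho_n$ be given by Lemma 2.3 for $g=P(\sigma-L_n^{\eta,\theta}\sigma)$. As $\eta$ is fixed, (2.4) implies $\|\rho_n\|\to0$. The stress

$$\sigma_n:=L_n^{\eta,\theta}\sigma+\rho_n$$

is equilibrated, and it vanishes outside

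$$\omega_n:=\{\chi_n^{3,\theta}=1\}\cup\{\chi_n^{1,\eta}=1\}\cup\{\chi_n^{2,\eta}=1\}\cup\{\rho_n\ne0\}.$$

The first two terms in (2.3) have no planar part, so $\sigma_n'=\theta^{-1}\chi_n^{3,\theta}\sigma'+\rho_n'$. By (2.6), (2.1) and Lemma 2.2,

$$G(1_{\omega_n})\le\int_Qj^*(\sigma_n')\,dx=\int_Q\chi_n^{3,\theta}\,\theta^{-2}j^*(\sigma')\,dx+o(1)\ \longrightarrow\ \Psi(\sigma).$$

Let $\theta_\eta$ be a cluster point of $(1_{\omega_n})$ in $X$. By lower semicontinuity, $G(\theta_\eta)\le\Psi(\sigma)$. By the definition of $\omega_n$,

$$\theta_\eta\ge\theta,\qquad\int_Q(\theta_\eta-\theta)\,dx\le\eta+\eta+8\eta.$$

Letting $\eta\to0$, we get $G(\theta)\le\Psi(\sigma)$. Lemma 2.5 now gives $G(\theta)\le\mathcal C^{lim}(\theta)$.

*Step 3: general densities.* Any $\theta\in X$ is a uniform limit of simple densities $\theta_h\ge\theta$. Therefore

$$G(\theta)\le\liminf_hG(\theta_h)\le\liminf_h\mathcal C^{lim}(\theta_h)\le\mathcal C^{lim}(\theta).\qquad\square$$

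### 2.4 Main results

Propositions 2.1 and 2.4 say that $\mathcal C^\delta$, extended by $+\infty$ outside the characteristic functions, Γ-converges on $X$ to $\mathcal C^{lim}$. Theorem 2.9 of [7] is contained in the following consequence.

**Theorem 2.6 (penalized volume)** *Let $D$ be a bounded connected Lipschitz open set, let $j$ be convex, positively 2-homogeneous and coercive, and let $F\in H^{-1}(Q;\mathbb R^3)$ be balanced. For every $k\in\mathbb R$:*

*(i) $\phi^\delta(k)\to\phi(k)$ as $\delta\to0$.*

*(ii) If $\mathcal C^\delta(\omega^\delta)+k|\omega^\delta|=\phi^\delta(k)+o(1)$, then $(1_{\omega^\delta})$ has weak star cluster points in $X$, and each of them attains the infimum $\phi(k)$ in (1.4).*

PROOF. Proposition 2.4, applied to each $\theta\in X$, gives $\limsup_\delta\phi^\delta(k)\le\phi(k)$. Take sets $\omega^\delta$ as in (ii). By compactness, every subsequence has a further subsequence along which $1_{\omega^\delta}\overset{*}{\rightharpoonup}\overline\theta$ for some $\overline\theta\in X$. Along it, Proposition 2.1 gives

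$$\phi(k)\le\mathcal C^{lim}(\overline\theta)+k\int_Q\overline\theta\,dx\le\liminf_\delta\phi^\delta(k)\le\limsup_\delta\phi^\delta(k)\le\phi(k).$$

Both assertions follow. □

We also recover the companion statement [7, Corollary 2.10].

**Corollary 2.7 (prescribed volume)** *Under the same assumptions, for every $\tau\in(0,1]$:*

*(i) $\mathcal I^\delta(\tau)\to\mathcal I(\tau)$ as $\delta\to0$.*

*(ii) There exists $k\ge0$ such that any sets with $|\omega^\delta|=\tau$ and $\mathcal C^\delta(\omega^\delta)=\mathcal I^\delta(\tau)+o(1)$ satisfy the hypothesis of Theorem 2.6 (ii).*

PROOF. For $t\in[0,1]$, set $m(t):=\inf\{\mathcal C^{lim}(\theta):\theta\in X,\ \int_Q\theta\,dx=t\}$. Compactness and Proposition 2.1 give $\liminf_\delta\mathcal I^\delta(\tau)\ge m(\tau)$.

Conversely, let $\int_Q\theta\,dx=\tau$ and $s\in(0,1)$. The sets given by Proposition 2.4 for $s\theta$ eventually have volume less than $\tau$, so they can be enlarged to volume $\tau$. By 2-homogeneity,

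$$\limsup_\delta\mathcal I^\delta(\tau)\le\mathcal C^{lim}(s\theta)=s^{-1}\mathcal C^{lim}(\theta).$$

Hence $\mathcal I^\delta(\tau)\to m(\tau)$.

Like $\mathcal C^{lim}$, the function $m$ is convex and nonincreasing. It is finite on $(0,1]$ by Lemma 2.5. So there exists $k\ge0$ such that $\tau$ minimizes $m(t)+kt$ on $[0,1]$; for $\tau=1$, take $k=0$. For every $\kappa\in\mathbb R$ we have $\phi(\kappa)=\inf_t\{m(t)+\kappa t\}\le m(\tau)+\kappa\tau$, with equality at $\kappa=k$. Thus $\mathcal I(\tau)=m(\tau)$, which proves (i).

For the sets in (ii), $\mathcal C^\delta(\omega^\delta)+k|\omega^\delta|$ tends to $m(\tau)+k\tau=\phi(k)=\lim_\delta\phi^\delta(k)$. □

**Remark 2.8** The statement in [7] also lists the degenerate value $\tau=0$. There $\mathcal I^\delta(0)=\sup_{u\in H^1}\langle F,u\rangle$ for all $\delta$. On the other hand, the lower semicontinuity of $\mathcal C^{lim}$ gives $\mathcal I(0)=\mathcal C^{lim}(0)=\sup_{u\in H^1_{KL}}\langle F,u\rangle$. The two values agree, being both $0$ or both $+\infty$, unless $F$ is a nonzero load vanishing on $H^1_{KL}$. For such loads, for instance $\langle F,u\rangle=\int_Qe_{33}(u)\,dx$, assertion (i) is false at $\tau=0$.

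## 3 Regular designs, a counterexample and some perspectives

The designs of Proposition 2.4 can always be taken open and connected. Indeed, up to a null set, $\omega^\delta$ is contained in an open subset of $Q$ of almost the same volume. The countably many components of this subset can then be joined by tubes of small total volume.

Further regularity depends on the load. If $\mathcal C^\delta(\omega)$ is finite, then $\operatorname{spt}F\subseteq\overline\omega$. Hence the density $\theta\equiv1/2$ cannot be recovered by Lipschitz sets unless $|\operatorname{spt}F|=0$ (compare [4, Remark 1.3]). This condition, which is the one assumed in [7], is also sufficient. Let us call *perforated plate* the set $Q$ with finitely many disjoint closed cubes removed from its interior.

**Proposition 3.1** *Assume in addition that $|\operatorname{spt}F|=0$. Then Proposition 2.4 and Theorem 2.6 remain true when only perforated plates are admitted.*

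PROOF. Fix $\delta>0$, a measurable set $\omega\subseteq Q$, and $\varepsilon>0$. It is enough to find perforated plates $\omega_n$ such that

$$\limsup_n|\omega_n\triangle\omega|\le2\varepsilon,\qquad\liminf_n\mathcal C^\delta(\omega_n)\le\mathcal C^\delta(\omega).$$

Choose an open set $U\subset\mathbb R^3$ containing $\omega\cup\operatorname{spt}F$, with $|U\setminus\omega|\le\varepsilon$. Choose $s\in(0,1)$ with $1-s^3\le\varepsilon$. Consider the closed cubes $q$ of the grid of mesh $1/n$ which lie in the interior of $Q$ and are not contained in $U$. Let $\omega_n$ be obtained from $Q$ by removing, from each such $q$, the concentric closed cube $q_s$ of side $s/n$.

Each compact subset of $U\cap Q$ lies in $\omega_n$ for large $n$. Moreover $\omega_n\setminus U$ is covered by the shells $q\setminus q_s$ and by the grid cubes meeting $\partial Q$. These two facts give the volume estimate.

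We now use the standard extension argument [12, Chapter I]. Given $u\in H^1$, on each shell subtract the rigid displacement provided by Korn's inequality on that shell, extend the difference to $q$, and add the rigid displacement back. This produces $\tilde u\in H^1$ with

$$\tilde u=u\ \text{ on }\omega_n,\qquad\|e(\tilde u)\|\le C_s\|e(u)\|_{L^2(\omega_n)}.$$

By scaling, $C_s$ does not depend on $n$. For large $n$ the holes avoid $\operatorname{spt}F$, so that

$$\langle F,u\rangle=\langle F,\tilde u\rangle\le C_s\|\sigma_F\|\,\|e(u)\|_{L^2(\omega_n)}.$$

By coercivity, $\mathcal C^\delta(\omega_n)$ is then finite, and it is attained up to $1/n$ by fields $\tilde u_n$ whose strains are bounded in $\mathcal H$. Along a subsequence, $e(\tilde u_n)\rightharpoonup e(u)$ for some $u\in H^1$. For each compact set $S\subseteq U\cap Q$, weak lower semicontinuity gives

$$\liminf_n\mathcal C^\delta(\omega_n)\le\langle F,u\rangle-\int_Sj(e^\delta(u))\,dx.$$

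As $S$ increases to $U\cap Q$, the right hand side tends to a value not exceeding $\mathcal C^\delta(\omega)$. □

Next we show that Theorem 2.6 does not hold for an arbitrary bounded connected open set $D$.

**Example 3.2** Let $D:=\{0<x_1<1,\ |x_2|<\frac72x_1^6\}$ and $\langle F,u\rangle:=\int_Q\operatorname{sign}(x_3)\,\partial_3u_2\,dx$. This load is bounded on $H^1$ and is supported in three planes. It vanishes on $H^1_{KL}$, where $\partial_3u_2=-\partial_2u_3$ does not depend on $x_3$. Thus $F$ is balanced and $\mathcal C^{lim}\equiv0$.

Take a nonzero function $\psi\ge0$ in $C_c^\infty(1,2)$. For small $\ell>0$, set

$$\varphi:=\psi(x_1/\ell)\,x_3^2,\qquad u:=(-x_2\partial_1\varphi,\ \varphi,\ -x_2\partial_3\varphi).$$

Then $e(u)=-x_2\nabla^2\varphi$, so $\|e(u)\|^2\le C\ell^{15}$, whereas $\langle F,u\rangle=c\,\ell^7$ with $c>0$. Testing (1.1) with multiples of $u$ gives $\mathcal C^\delta(Q)\ge c_\delta/\ell$ with $c_\delta>0$. Hence $\phi^\delta(k)=+\infty$ for every $\delta$, while $\phi(k)$ is finite.

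Finally, our construction gives no rate of convergence, since the layers are fixed before $\delta$ tends to zero. For smooth data, it would be natural to choose $n$ and $\eta$ as functions of $\delta$. An estimate obtained in this way would bear on the question, raised in [7], of the best structure for connecting the two faces of an optimal plate.

## References

[1] G. Alberti: A Lusin type theorem for gradients. *J. Funct. Anal.* **100** (1991), 110-118.

[2] G. Allaire: *Shape optimization by the homogenization method.* Springer (2002).

[3] D. Andreakis, F. Iurlano, F. Rindler: Shape optimization of light structures with general Hooke's laws. Preprint, arXiv:2609.08732.

[4] A. Arroyo-Rabasa: Optimal fillings and the Γ-limit of light structures. Preprint, arXiv:2612.48733.

[5] J.-F. Babadjian, F. Iurlano, F. Rindler: Shape optimization of light structures and the vanishing mass conjecture. *Duke Math. J.* **172** (2023), 43-103.

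[6] G. Bouchitté, I. Fragalà, P. Seppecher: 3D-2D analysis for the optimal elastic compliance problem. *C. R. Acad. Sci. Paris, Ser. I* **345** (2007), 713-718.

[7] G. Bouchitté, I. Fragalà, P. Seppecher: Structural optimization of thin elastic plates: the three dimensional approach. *Arch. Ration. Mech. Anal.* **202** (2011), 829-874.

[8] P. G. Ciarlet: *Mathematical elasticity, Vol. II: Theory of plates.* North-Holland (1997).

[9] G. Dal Maso: *An introduction to Γ-convergence.* Birkhäuser (1993).

[10] L. De Masi, C. Gasparetto: Non-rigidity of the absolutely continuous part of $\mathcal A$-free measures. arXiv:2312.06026.

[11] I. Ekeland, R. Temam: *Convex analysis and variational problems.* North-Holland (1976).

[12] O. A. Oleinik, A. S. Shamaev, G. A. Yosifian: *Mathematical problems in elasticity and homogenization.* North-Holland (1992).
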